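# Stability Guarantees for Lyapunov Exponents of Learned Physical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of chaotic systems are usually fitted by regressing the drift and then judged by their Lyapunov exponents. The first step does not obviously control the second: the loss does not involve the Jacobian, and exponents can be discontinuous even in the Jacobian. We study stochastic differential equations with non-degenerate additive noise and a Lipschitz drift that is either periodic or confined outside a ball. We prove that the whole Lyapunov spectrum is uniformly continuous in the mean-square drift error. The result holds in every dimension and assumes no hyperbolicity, irreducibility or convergence of Jacobians. The error in a simple exponent is at most a power of the drift error, and the spectrum can be estimated from one trajectory, uniformly over the class. We also prove that these guarantees fail for delayed systems, already for the first exponent of a scalar linear equation.

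## 1 Introduction

Individual trajectories of a chaotic system cannot be predicted for long. A learned model is therefore assessed on long-run quantities, such as its invariant law, its Lyapunov exponents and its Kaplan–Yorke dimension. Statistical guarantees, on the other hand, usually concern the drift.

Boussard, Debouchage and Saulus (2026) make this gap concrete. For stochastic differential equations (SDEs), with or without delay, they recover the drivers exactly and the drift up to a small $L^2$ error. They also bound the resulting error in the invariant law. They then score learned models of Markovian systems on the first Lyapunov exponent and the Kaplan–Yorke dimension, and find that the dimension error grows with the training error. Their theory covers neither score.

There are two obstacles. First, two drifts can be close in $L^2$ while their Jacobians differ by a constant on most of the state space. Second, exponents are infinite-time limits, and arbitrarily rare events can change them by a fixed amount (Kifer, 1982). The classical remedy for the second obstacle is to assume that the linearized dynamics preserve no subspace. Sparse drivers often violate this assumption: if a group of variables drives nothing outside the group, every Jacobian preserves the corresponding coordinate subspace.

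We overcome both obstacles for Markovian systems, and show that the second cannot be overcome in general once delays are allowed.

**Main contributions:**

- We prove that all Lyapunov exponents are uniformly continuous in the $L^2$ drift error, with no structural condition on the true or the learned system (Theorem 1).
- We obtain a Hölder bound at every gap of the true spectrum, again without irreducibility (Theorem 2), and deduce finite-sample guarantees (Theorem 3).
- We show that an arbitrarily weak delayed term can make the entire spectrum negative, and that the first exponent of a delayed system has no uniformly consistent estimator (Theorem 4).

## 2 Related work

Park, Yang and Chandramoorthy (2024) show that neural models of deterministic chaos can have small test error and wrong exponents, and they add Jacobian information to the loss. Kang, Nguyen and Bui-Thanh (2026) and Ko, Giraldo and Lee (2026) develop training methods with the same aim. Nonparametric estimators of the first exponent also rely on consistent estimates of derivatives (McCaffrey et al., 1992; Shintani and Linton, 2004). Over a finite horizon, noise is known to regularize the derivative of a flow (Davie, 2007; Flandoli, Gubinelli and Priola, 2010). Our Lemma 2 is an elementary result of that kind.

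Over an infinite horizon, exponents of deterministic systems are often discontinuous (Bochi and Viana, 2005). For random matrix products, irreducibility gives continuity (Furstenberg and Kifer, 1983). Together with a spectral gap it gives Hölder continuity (Le Page, 1989; Duarte and Klein, 2016).

Without irreducibility, continuity is known for $2\times2$ matrices, whether independent (Bocker-Neto and Viana, 2017) or suitably dependent (Malheiro and Viana, 2015; Backes, Brown and Butler, 2018). Tall and Viana (2020) prove pointwise Hölder bounds in the independent $2\times2$ case.

The closest result is that of Avila, Eskin and Viana (2023). They prove continuity in every dimension for independent matrices, under perturbations that move the compact support of their law only slightly. Neither hypothesis holds here. Successive Jacobians are dependent, and a learned Jacobian may be far from every true one.

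Like these authors, we show that perturbed directions spend little time near the slow subspace of Furstenberg and Kifer, and we follow subspaces of increasing dimension. In place of their Margulis functions we use a recursion on return times. We do not use their theorem.

## 3 Method

We consider the model
$$
dX_t=G(X_t)\,dt+\Sigma\,dW_t,\qquad G(x)=-\kappa x+f(x), \tag{1}
$$
where $W$ is a standard $D$-dimensional Brownian motion. A learned model has the same form, with drift $\tilde G$. All proofs are in Appendix A.

### 3.1 Model class and Lyapunov spectrum

**Assumption 1 (Model class).** The matrix $\Sigma$ is fixed and invertible. The true and learned drifts belong to the same class $\mathcal G$, which is one of the following.

- (i) **Periodic:** the state space is the torus $B=\mathbb T^D$, $\kappa=0$, and $f$ is $L_0$-Lipschitz and bounded by $L_0$.
- (ii) **Confined:** the state space is $\mathbb R^D$, $\kappa>0$ is fixed, and $f$ is $L_0$-Lipschitz and vanishes outside a fixed closed ball $B$ centred at $0$.

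The periodic class allows every pattern of drivers. The confined class is a variant of the exterior confinement used by Boussard et al. (2026). The constant $L_0$ and the ball may be arbitrarily large, and the noise arbitrarily small.

Each $G\in\mathcal G$ has a unique invariant law $\pi_G$. The Jacobian $DG$ exists almost everywhere and $X_t$ has a density, so the equation $\dot J_t=DG(X_t)J_t$, $J_0=I$, is well defined. The exponents $\lambda_1\ge\dots\ge\lambda_D$ are given by the almost sure limits
$$
\Lambda_k(G)=\lambda_1(G)+\dots+\lambda_k(G)=\lim_{t\to\infty}\frac1t\log\|\wedge^kJ_t\|.
$$
Set $\Lambda_0=0$ and interpolate linearly in $k$. The Kaplan–Yorke dimension is $D_{KY}=\max\{u\in[0,D]:\Lambda_u\ge0\}$.

### 3.2 Stability of the spectrum

**Theorem 1 (Drift error controls every exponent).** *Under Assumption 1, there is a nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that for all $G,\tilde G\in\mathcal G$,*
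$$
\max_{i\le D}|\lambda_i(\tilde G)-\lambda_i(G)|\le\omega\big(\|\tilde G-G\|_{L^2(\pi_G)}\big).
$$

In words, every model in the class with small regression risk has nearly the right spectrum, however it was trained. If the true system has $\lambda_1>0$, so does every sufficiently accurate model. The sum of the positive exponents is also stable, and so is $D_{KY}$ whenever $\lambda_1(G)\ne0$.

**Theorem 2 (Polynomial rate at a gap).** *Let $G\in\mathcal G$, and suppose that $k=D$ or $\lambda_k(G)>\lambda_{k+1}(G)$. There are $C,\alpha>0$, depending on $G$, such that for all $\tilde G\in\mathcal G$,*
$$
|\Lambda_k(\tilde G)-\Lambda_k(G)|\le C\,\|\tilde G-G\|_{L^2(\pi_G)}^{\alpha}.
$$
*In particular, such a bound holds for every simple exponent of $G$.*

The difficulty in both theorems is the same. The true linearization may preserve a subspace $V$ on which growth is slow. Under the learned drift, a tangent vector could fall near $V$ very rarely and then stay there for a very long time.

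We measure this trapping by the largest mean time $S_j$ for which a $j$-dimensional subspace stays near $V$. At times $T$ with $S_{j+1}\ll T\ll S_j$, all trapped vectors lie exponentially close to one $j$-dimensional subspace. Since the linearized flow is invertible, a vector can enter that subspace quickly only through an event that expels another vector from it. Such events occur at rate $O(1/S_j)$, and they can trap only a vector that is already near $V$. Trapping is therefore much rarer than release. The remaining time scales are those comparable to some $S_j$. Their number is bounded in terms of the dimension, and each costs a constant factor.

### 3.3 Finite-sample recovery

**Theorem 3 (Estimation from one trajectory).** *Suppose that $(X_t)_{t\le T}$ is observed, with $X_0\in B$. There is an estimator $\hat G_T\in\mathcal G$, obtained by least squares on the drift, such that*
$$
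\sup_{G\in\mathcal G}\ \mathbb E_G\max_{i\le D}|\lambda_i(\hat G_T)-\lambda_i(G)|\longrightarrow0\qquad(T\to\infty).
$$
*If $\lambda_i(G)$ is simple, its error is $O_{\mathbb P}(T^{-\alpha})$ for some $\alpha=\alpha(G)>0$.*

### 3.4 Failure for delayed systems

For an equation with delay $\tau$, exponents are defined in the same way from the linearized solution operator on $\mathbb R^D\times L^2([-\tau,0];\mathbb R^D)$. Consider
$$
dX_t=\big[-\kappa X_t+f(X_t)-e^{-\kappa\tau}f(X_{t-\tau})\big]dt+\Sigma\,dW_t. \tag{2}
$$

**Theorem 4 (Delays destroy stability).** *Let $f$ be Lipschitz and constant on some nonempty open set. Along any ergodic stationary solution of (2),*
$$
\lambda_1=\dots=\lambda_D=-\kappa,\qquad\lambda_{D+1}=-\infty.
$$
*This has two consequences.*

- *(i) Every confined drift $G$ becomes a drift with $\lambda_1=-\kappa$ after adding a delayed term whose supremum and Lipschitz constant are $O(e^{-\kappa\tau})$.*
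- *(ii) Take $D=1$, $\kappa=3$, $\tau=1$ and $f_\eta(x)=2\,\mathrm{sign}(x)(|x|-\eta)_+$, with $\eta\in[0,1]$. Then $\lambda_1>-2$ for $\eta=0$, and $\lambda_1=-3$ for every $\eta>0$. For any fixed initial history and any observation time, every estimator of $\lambda_1$ has worst-case mean absolute error at least $1/2$ on this family.*

The systems in (ii) share their drivers, their lag and a Lipschitz bound. They all satisfy the dissipativity assumption of Boussard et al. (2026).

## 4 Discussion

For the Markovian classes studied here, non-degenerate noise and a Lipschitz bound are enough for drift regression to recover the Lyapunov spectrum. For delayed systems, correct drivers and an arbitrarily accurate drift are not enough. Theorem 4(i) also gives a reason to remove spurious lagged drivers exactly: a very small one can change the sign of the first exponent. The events responsible are rare, so simulations of moderate length may not show the effect.

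Three limitations remain. The modulus $\omega$ is not explicit. At repeated exponents, the coupling sensitivity found by Daido (1984) suggests that it is at best logarithmic, which we do not prove. On $\mathbb R^D$, our proof needs the Jacobian to be scalar outside a ball, so general dissipative tails are not covered. Finally, we do not determine which additional conditions restore stability for delayed systems.

## A Proofs

Lemmas 1 and 2 concern the diffusion and finite horizons. Lemmas 3 and 4 describe growth near and away from the slow subspace. Proposition 1 is the main step, and Theorems 1–3 follow from it. The proof of Theorem 4 is independent of the rest.

### A.1 Notation

Fix $G\in\mathcal G$ and $k\le D$, and let $d=\binom Dk$. The matrix $\Phi_t=e^{k\kappa t}\wedge^kJ_t$ solves
$$
\dot\Phi_t=A(X_t)\Phi_t\quad\text{on }\mathbb R^d.
$$
Here $A$ is linear in $Df$, vanishes outside $B$, and satisfies $\|A\|\le L:=\max(1,kL_0)$. The top exponent of $\Phi$ is $\lambda=\Lambda_k(G)+k\kappa$. We write $v_t=\Phi_tv/|\Phi_tv|$, so that $|\dot v_t|\le L$.

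Tildes denote the same objects for $\tilde G\in\mathcal G$, and $\tilde G=G$ is allowed. The number $\varepsilon>0$ is an upper bound for $\|\tilde G-G\|_\infty$, and $\bar\varepsilon=\varepsilon^{1/10}$. Positive constants $C,c$ may change between lines. They may depend on $G$, $\Sigma$ and the class, but never on $\tilde G$. On the torus, read $|x|$ as $0$.

### A.2 Estimates for the diffusion

Let $\theta_h=\inf\{t\ge h:X_t\in B\}$. A *passage* is a piece of path that starts in $B$ and runs for the time $\theta_1$. Since $A$ vanishes outside $B$, the matrix $g=\Phi_{\theta_1}$ of a passage satisfies $\|g^{\pm1}\|\le e^L$.

**Lemma 1 (Densities and returns).** *The following hold uniformly over $\mathcal G$.*

*(i) The transition density is positive. It satisfies $p_h\le Ch^{-D/2}$ for $h\le1$, and $p_h\ge c$ on any fixed bounded set for $h\in[\frac12,1]$. The law $\pi_G$ has a positive density, which is at least $c$ on $B$. Moreover,*
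$$
\|P_t(x,\cdot)-\pi_G\|_{\rm TV}\le C(1+|x|^2)e^{-ct},\qquad \mathbb E_x|X_t|^2\le C(1+|x|^2).
$$

*(ii) For $x\in B$, the probability that $X$ avoids $B$ on $[t,t+u]$ is at most $Ce^{-cu}$. For each $\eta>0$ there is $\rho$ such that, given $N$ times spaced at least $1$ apart, the probability that $|X|>\rho$ at more than $\eta N$ of them is at most $e^{-N}$.*

*(iii) There is a probability measure $\nu$ on $B$ such that, for $x\in B$ and $0<h\le1$,*
$$
\mathbb P_x(X_{\theta_h}\in\cdot)\le Ch^{-D/2}\nu,\qquad\mathbb P_x(X_{\theta_1}\in\cdot)\ge c\,\nu.
$$

*Proof.* On $[0,1]$ the process $e^{\kappa t}X_t$ has bounded drift and uniformly elliptic noise, so its density has two-sided Gaussian bounds (Aronson, 1968). The rest of (i) follows from Harris' theorem with Lyapunov function $|x|^2$. On the torus, (ii) is trivial and (iii) holds with Lebesgue measure. Consider the confined case.

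Outside $B$, the process is Ornstein–Uhlenbeck, and its hitting time of $B$ satisfies $\mathbb E_ye^{c\theta_0}\le C(1+|y|^2)$. This gives the first claim of (ii). From $x\in B$, the process $X$ stays within a constant of an Ornstein–Uhlenbeck process started at $0$. The values of the latter at the $N$ times have a covariance matrix of bounded operator norm. Hence $\mathbb E\exp(c\sum_i|X_{t_i}|^2)\le C^N$, and Markov's inequality gives the second claim.

For (iii), let $H(y,\cdot)$ be the law of $X_{\theta_0}$ from $y$, which does not depend on $f$. Let $R$ be the radius of $B$, and let $\nu$ be proportional to $\int_{|y|\le R+2}H(y,\cdot)\,dy$. For each Borel set $E$, the function $H(\cdot,E)$ is harmonic for the Ornstein–Uhlenbeck generator outside $B$. The strong Markov property and Harnack's inequality give, for $|y|\ge R+1$,
$$
H(y,E)\le\sup_{|z|=R+1}H(z,E)\le C\nu(E).
$$
The law of $X_{\theta_h}$ is $\int p_h(x,y)H(y,\cdot)\,dy$, so both bounds follow from (i). ∎

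We record three consequences.

- By (ii), passage durations have a uniformly bounded exponential moment. Starting in $B$, at least $\lfloor cT\rfloor$ passages are therefore completed by time $T$, except with probability $Ce^{-cT}$.
- By (i), the law of $X_1$ is absolutely continuous with respect to $\pi_G$. Hence $t^{-1}\mathbb E_x\log\|\Phi_t\|\to\lambda$ for every $x$.
- The function $|\tilde G-G|$ is at least half its maximum on a ball whose radius is proportional to that maximum. Hence
$$
\|\tilde G-G\|_\infty\le C\|\tilde G-G\|_{L^2(\pi_G)}^{2/(D+2)}. \tag{3}
$$

**Lemma 2 (Finite-time comparison).** *There is $\alpha_0>0$ such that the following holds for small $\varepsilon$ and $n\le\alpha_0\log(1/\varepsilon)$. From any common starting point, the two systems can be coupled so that, with probability at least $1-\bar\varepsilon$,*
$$
\tilde X_t=X_t,\qquad|\tilde\Phi_tv-\Phi_tv|\le\bar\varepsilon\,|\Phi_tv|\qquad\text{for all }t\le n\text{ and all }v.
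$$

*Proof.* By Girsanov's theorem and Pinsker's inequality, the paths can be coupled to agree on $[0,n]$ except with probability $C\varepsilon\sqrt n$. It therefore suffices to evaluate both matrices along $X$.

Let $I_t=\int_0^t(\tilde A-A)(X_u)\,du$. The entries of $\tilde A-A$ are bounded, and they are linear combinations of first derivatives of $\tilde G-G$. Under the law $\mathbb P^0$ with $f=0$, integration by parts against the Gaussian kernel gives
$$
\|\mathbb E^0_y(\tilde A-A)(X_u)\|\le C\varepsilon(u\wedge1)^{-1/2}.
$$
Expanding the square and using the Markov property gives $\mathbb E^0_x\|I_t\|^2\le C\varepsilon(1+t)^2$. The density of $\mathbb P_x$ with respect to $\mathbb P_x^0$ on $[0,t]$ has second moment at most $e^{Ct}$. Thus $\mathbb E_x\|I_t\|\le Ce^{Ct}\varepsilon^{1/2}$.

Since $I$ is Lipschitz and $I_0=0$, we have $\sup_{t\le n}\|I_t\|^2\le C\int_0^n\|I_t\|\,dt$. Integrating by parts in $\Phi_t^{-1}\tilde\Phi_t=\mathrm{Id}+\int_0^t\Phi_u^{-1}\,dI_u\,\tilde\Phi_u$ now gives
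$$
\mathbb E_x\sup_{t\le n}\|\tilde\Phi_t\Phi_t^{-1}-\mathrm{Id}\|^2\le Ce^{Cn}\varepsilon^{1/2}.
$$
Chebyshev's inequality finishes the proof when $\alpha_0$ is small. ∎

### A.3 The slow subspace

Call a subspace *invariant* if $A(x)$ preserves it for almost every $x$. Let $V$ be the sum of all invariant subspaces on which the top exponent is less than $\lambda$. Its top exponent $\lambda_V$ is less than $\lambda$, so $V\ne\mathbb R^d$. Let $Q$ be the orthogonal projection onto $V^\perp$, and put
$$
\varphi(v)=|Qv|/|v|.
$$
In the true system, $Q\Phi_t=Q\Phi_tQ$, and consequently
$$
\varphi(v_t)\ge e^{-2Lt}\varphi(v). \tag{4}
$$
The next lemma adapts Furstenberg and Kifer (1983). We use their observation that the top exponent of a block triangular cocycle is the larger of the top exponents of its diagonal blocks.

**Lemma 3 (Mean growth).** *Fix $\rho$. Uniformly over $|x|\le\rho$ and unit vectors $v$ as specified:*

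*(i) $\liminf_t t^{-1}\mathbb E_x\log|Q\Phi_tv|\ge\lambda$ for $v\in V^\perp$.*

*(ii) $\limsup_t t^{-1}\mathbb E_x\log|\Phi_tv|\le\lambda_0$ for $v$ in an invariant subspace $V_0$ with top exponent $\lambda_0$.*

*Proof.* *Step 1: Stationary measures.* The law of $(X_1,\Phi_1)$ is weakly continuous in $x$. This is clear for continuous $A$, and the general case follows by $L^1$ approximation and Lemma 1(i). Time averages of the laws of $(X_n,v_n)$, started anywhere in $\{|x|\le\rho\}$, are tight, and their limit points are stationary. By Birkhoff's theorem, a stationary measure carried by $V_0$ has mean logarithmic growth at most $\lambda_0$. This proves (ii).

If (i) fails, the same construction for $\bar\Phi=Q\Phi|_{V^\perp}$ gives an ergodic stationary measure with mean growth $\lambda'<\lambda$. Its first marginal is $\pi_G$.

*Step 2: A larger slow subspace.* Define the measurable family of subspaces
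$$
V'(x)=\{w\in V^\perp:\ \limsup_t t^{-1}\log|\bar\Phi_tw|\le\lambda'\quad\mathbb P_x\text{-a.s.}\}.
$$
It is nonzero for almost every $x$. The Markov property gives $\bar\Phi_tV'(X_0)\subseteq V'(X_t)$. Under stationarity the two dimensions have the same law, so equality holds almost surely.

The projections onto $V'(X_0)$ and $V'(X_t)$ therefore differ by at most $Ct$. For every $t>0$, the law of $(X_0,X_t)$ is equivalent to Lebesgue measure. Hence $V'(x)$ equals a fixed subspace $V'$ almost everywhere. Differentiating $\bar\Phi_tV'=V'$ shows that $V\oplus V'$ is invariant. Its top exponent is less than $\lambda$, which contradicts the definition of $V$. ∎

For the learned system, define the occupation fraction
$$
O_t(b)=\frac1t\int_0^t\mathbb P_x\big(\varphi(\tilde v_u)<b\big)\,du.
$$

**Lemma 4 (Growth estimates).** *Let $\eta>0$. The following hold for all $x\in B$ and unit $v$, with constants depending on $\eta$.*

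*(a) $\mathbb P_x\big(|\Phi_tv|<\varphi(v)e^{(\lambda-\eta)t}\big)\le Ce^{-ct}$.*

*(b) For $V_0,\lambda_0$ as in Lemma 3, there is $a\in(0,\frac14)$ such that, for small $\varepsilon$,*
$$
\mathbb P_x\Big(\sup_{u\le t}\operatorname{dist}(\tilde v_u,V_0)\le2a,\ \ |\tilde\Phi_tv|>e^{(\lambda_0+\eta)t}\Big)\le Ce^{-ct}.
$$

*(c) If $0<b\le\frac12$, $\varepsilon\le b^{C}$ and $t\ge C\log(1/b)$, then*
$$
\mathbb E_x\big(\lambda-t^{-1}\log|\tilde\Phi_tv|\big)_+\le\eta+2L\,O_t(b).
$$

*Proof.* Divide time into blocks of length $n\ge1$. Each block changes the logarithm of the norm by at most $Ln$. We write the total change as the sum of the conditional means plus a martingale. By Lemma 1(ii), choose $\rho$ so that, except with exponentially small probability, at most a fraction $\eta/(16L)$ of the blocks start with $|X|>\rho$.

(a) Apply this decomposition to $|Q\Phi_tv|$. For large fixed $n$, Lemma 3(i) shows that each block starting with $|X|\le\rho$ has conditional mean at least $(\lambda-\eta/4)n$. Azuma's inequality gives the claim.

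(b) Choose $n$ by Lemma 3(ii), and then $a$ so that $ae^{2Ln}$ is small. By Lemma 2, for small $\varepsilon$, each block starting with $|X|\le\rho$ and within $2a$ of $V_0$ has conditional mean at most $(\lambda_0+\eta/4)n$. Azuma's inequality applies again.

(c) Take $n=C'\log(1/b)$ with $C'$ large. In the true system, a block starting with $|X|\le\rho$ and $\varphi\ge b$ has conditional mean at least $\log b+(\lambda-\eta/8)n$. By Lemma 2, in the learned system it has conditional mean at least $(\lambda-\eta/4)n$.

Averaging over translations of the grid, we can choose one for which the expected number of blocks starting with $\varphi<b$ is at most $tO_t(b)/n$. Each of these blocks loses at most $2Ln$ relative to $\lambda n$. The martingale has $L^2$ norm at most $L\sqrt{nt}$, and the two incomplete blocks lose at most $4Ln$. Both quantities are below $\eta t/8$ when $t/n$ is large. ∎

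For $\tilde G=G$, the proof of (b) also applies to the cocycle $\wedge^2\Phi$.

### A.4 Learned directions avoid the slow subspace

**Proposition 1 (Occupation bound).** *There are $a\in(0,\frac14)$ and $\beta,C>0$ such that, whenever $0<b\le1/C$ and $\varepsilon\le b^C$,*
$$
O_t(b)\le Cb^\beta\qquad\text{for all }t>0,\ x\in B\text{ and }v\text{ with }\varphi(v)\ge a.
$$

*Proof.* If $V=\{0\}$, then $\varphi\equiv1$ and there is nothing to prove. Otherwise set
$$
\gamma=\frac{\lambda-\lambda_V}5,\qquad K=\frac{8L}\gamma\ge20,\qquad\delta=\frac1{2(d+3)K},\qquad M=\frac K\delta.
$$
Take $a$ from Lemma 4(b), with $V_0=V$ and $\eta=\gamma$. Let $s_0=C_0\log(1/b)$ and assume $\varepsilon\le b^{C_1}$. We choose first $C_0$ large, then $C_1$ large, then $b$ small. The constants written $C,c,\beta$ in this proof do not depend on these three choices. Probabilities refer to the learned system unless stated otherwise.

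*Step 1: Excursions.* For a subspace $E$, let $\sigma(E)$ be the first time at which $\tilde\Phi_tE$ contains a vector with $\varphi\ge a$. For a vector $v$, write $\sigma=\sigma(v)=\sigma(\mathbb Rv)$, and let $\zeta$ be the first time at which $\varphi(\tilde v_t)\le b$. Directions do not move outside $B$. Hence, from a start in $B$, the process is in $B$ at every such hitting time.

Taking suprema over $x\in B$ and $\varphi(v)=a/2$, define
$$
r(t)=\sup\mathbb P_x(\sigma>t),\qquad m(t)=\sup\mathbb E_x\big[(1+\sigma\wedge t)\mathbf 1\{\zeta<\sigma\wedge t\}\big].
$$
Splitting on $\{\sigma\le t\}$ gives
$$
m(t)\le m(t')\le m(t)+(1+t')\,r(t)\qquad(t'\ge t). \tag{5}
$$
An excursion starts when $\varphi$ falls to $a/2$ and ends when it returns to $a$. From $\varphi(v)\ge a$, at most $2Lt/a$ excursions start before time $t$. The strong Markov property therefore gives
$$
O_t(b)\le(2L/a)\,m(t). \tag{6}
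$$
It suffices to prove that $m(t)\le Cb^\beta$ for all $t$.

*Step 2: The initial scale.* In the true system, let $\sigma'$ be the first time at which $\varphi\ge2a$. Lemma 4(a) and (b), with $\eta=\gamma$, give
$$
\mathbb P_x(\sigma'>t)\le Ce^{-ct}\qquad\text{if }x\in B\text{ and }\varphi(v)\ge e^{-\gamma t}.
$$
Couple the two systems up to time $s_0$ by Lemma 2. When the coupling succeeds, their values of $\varphi$ differ by at most $2\bar\varepsilon$. Put $b'=be^{-3L}$. We obtain
$$
\mathbb P_x(\sigma(v)>s_0)\le Ce^{-cs_0}+\bar\varepsilon\le b^2\qquad\text{if }\varphi(v)\ge b'/4. \tag{7}
$$
Using (4), we also obtain
$$
\mathbb P_x\big(\min_{t\le1}\varphi(\tilde v_t)\le b'\big)\le\bar\varepsilon\qquad\text{if }\varphi(v)=b. \tag{8}
$$

Now let $\varphi(v)=a/2$. When the coupling succeeds, $\sigma\wedge s_0\le\sigma'$. If also $\zeta<\sigma\wedge s_0$, then (4) forces $\sigma'\ge(2L)^{-1}\log(a/(4b))$. The exponential tail of $\sigma'$ and (7) give, for some $\beta\in(0,1)$,
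$$
m(s_0)+s_0\,r(s_0)\le Cb^\beta. \tag{9}
$$

*Step 3: Critical times.* Define
$$
S_j=\sup_{x\in B,\ \dim E=j}\mathbb E_x\,\sigma(E)\in[0,\infty],\qquad\text{so that}\qquad\infty=S_0\ge S_1\ge\dots\ge S_d=0.
$$
For $s\ge s_0$ put $T=Ks/2$, so that $\gamma T=4Ls$. Call $s$ *separated* if, for some $j\in\{0,\dots,d-1\}$,
$$
MS_{j+1}\le T\le S_j/M.
$$
If $s$ is not separated, then $S_i/M<T<MS_i$ for some $i$. The number of such scales among $s_0,Ks_0,K^2s_0,\dots$ is thus at most
$$
d\,(1+2\log M/\log K), \tag{10}
$$
whatever the values of the $S_i$.

In Steps 4–6 we fix a separated $s$, with its index $j$, and assume
$$
m(T)\le m_*:=\gamma\delta a/(8L^2). \tag{11}
$$

*Step 4: Trapped vectors lie near one subspace.* For $x\in B$, let
$$
\Gamma(x)=\{U:\ \dim U=j,\ \ \mathbb P_x(\sigma(U)\le T)<\delta\}.
$$
Call a unit vector $v$ *trapped at $x$* if $\mathbb P_x(\sigma(v)>T)>(d+3)\delta$. Every unit vector in a member of $\Gamma(x)$ is trapped. By (7), trapped vectors have $\varphi<b'/4$. We claim that
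$$
v\text{ trapped at }x,\quad U\in\Gamma(x)\quad\Longrightarrow\quad\operatorname{dist}(v,U)<e^{-\gamma T}. \tag{12}
$$

Suppose that $\operatorname{dist}(v,U)\ge e^{-\gamma T}$, and let $E=U\oplus\mathbb Rv$. Since $\dim E=j+1$,
$$
\mathbb P_x(\sigma(E)>s)\le S_{j+1}/s\le\delta.
$$
On $\{\sigma(E)\le s\}$, choose a unit vector with $\varphi\ge a$ in $\tilde\Phi_{\sigma(E)}E$. Apply Lemma 4(c) with $\eta=\gamma\delta/2$, together with (6), (11) and Markov's inequality. With conditional probability at least $1-\delta$, this vector grows at rate at least $\lambda-\gamma$ over the remaining time $T-\sigma(E)\ge s_0$. Hence, with probability at least $1-2\delta$,
$$
\|\tilde\Phi_T|_E\|\ge e^{(\lambda-\gamma)T-2Ls}\ge e^{(\lambda-2\gamma)T}. \tag{13}
$$

On the other hand, $\sigma(U)>T$ except with probability $\delta$. Apply Lemma 4(b) to $v$ and to an orthonormal basis of $U$. Outside a further event of probability $d\delta$, if $\sigma(v)>T$ then each of these vectors grows by at most $e^{(\lambda_V+\gamma)T}$. A unit vector of $E$ has the form $u+zv$, with $u\in U$, $|z|\le e^{\gamma T}$ and $|u|\le2e^{\gamma T}$. So in that case
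$$
\|\tilde\Phi_T|_E\|\le3d\,e^{(\lambda_V+2\gamma)T}=3d\,e^{(\lambda-3\gamma)T}.
$$
This contradicts (13), since $T$ is large. Thus $\mathbb P_x(\sigma(v)>T)\le(d+3)\delta$, which proves (12).

*Step 5: This subspace is rarely displaced.* Call a passage from $x$ to $x'$, with matrix $g$, *regular* if some $U\in\Gamma(x)$ has $gU\in\Gamma(x')$. This is a measurable condition: the sets $\Gamma(x)$ are open, so it suffices to test countably many $U$. Let $p$ be the probability that a passage started from $\nu$ is irregular. We claim that
$$
p\le C\big(S_j^{-1}+e^{-cT}\big). \tag{14}
$$
For $j=0$ every passage is regular, so let $j\ge1$.

Let $q$ be the infimum of $\mathbb P_x(\sigma(U)\le2T)$ over $x\in B$ and $\dim U=j$. Run successive trials, each of duration $\theta_{2T}$. Each has conditional mean duration at most $3T$ and conditional success probability at least $q$. Hence $q\le3T/S_j$, including when $S_j=\infty$. Choose $x_*$ and $U_*$ with
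$$
\mathbb P_{x_*}(\s(U_*)\le2T)\le3T/S_j+e^{-T}.
$$

Starting from $x_*$, let $0=t_0<t_1<\cdots$ be the endpoints of successive passages. Let $N$ be the first $n$ with $\tilde\Phi_{t_n}U_*\notin\Gamma(\tilde X_{t_n})$. The strong Markov property gives
$$
\delta\,\mathbb P(t_N\le T)\le3T/S_j+e^{-T}.
$$
If the $n$-th passage is irregular, then $N\le n$. By Lemma 1(iii), each passage is irregular with probability at least $cp$, conditionally on the history up to the start of the preceding passage. Using every second passage among the first $\lfloor cT\rfloor$, we obtain
$$
1-e^{-cpT}\le\frac{3T}{\delta S_j}+Ce^{-cT}.
$$
The right-hand side is at most $1/2$, because $T\le S_j/M$ and $T$ is large. This proves (14).

*Step 6: Becoming trapped requires an irregular passage.* We show that
$$
r(Ks)\le\frac{r(s)}{2K}+Cp\,\big(m(s)+b\big)+Ce^{-cs}. \tag{15}
$$

Start from $x\in B$ with $\varphi(v)=a/2$. Let $\zeta'$ be the first time at which $\varphi\le b'$, and put $h=b'/(2L)$. Define the stopping time
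$$
\xi=\begin{cases}\zeta+1&\text{if }\zeta'>\zeta+1,\\ \zeta'+h&\text{otherwise.}\end{cases}
$$
Let $t_0$ now be the first visit to $B$ at or after $\xi$, and let $t_1,t_2,\dots$ be the endpoints of the following passages. By construction, $\varphi(\tilde v_{t_0})\ge b'/2$.

If $\zeta<s$, let $t_*$ be the first $t_n\ge s$. Otherwise let $t_*=\theta_s$. In both cases $s\le t_*\le\theta_{s+2}$, so $\mathbb P(t_*>2s)\le Ce^{-cs}$. Since $2s+T\le Ks$, the definition of a trapped vector gives
$$
\mathbb P(\sigma>Ks)\le(d+3)\delta\,r(s)+Ce^{-cs}+\mathbb P\big(\sigma>t_*,\ \tilde v_{t_*}\text{ is trapped at }\tilde X_{t_*}\big). \tag{16}
$$
Trapped vectors have $\varphi<b'/4$. The last event therefore requires $\zeta<s$ and $t_*=t_n$ with $1\le n\le s+1$.

Suppose that these $n$ passages are all regular, with matrices $g_i$ and witnesses $U_i$. Vectors in $U_1$ have $\varphi<b'/4$, so $\operatorname{dist}(\tilde v_{t_0},U_1)\ge b'/4$. Applying $g_i$ reduces the distance from a unit vector to a subspace by a factor of at most $e^{2L}$. Both $g_iU_i$ and $U_{i+1}$ belong to $\Gamma(\tilde X_{t_i})$. By (12), replacing the first with the second reduces the distance by at most $e^{-\gamma T}=e^{-4Ls}$. Therefore
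$$
\operatorname{dist}(\tilde v_{t_n},g_nU_n)\ge\tfrac14b'e^{-2L(s+1)}-(s+1)e^{-4Ls}\ge e^{-\gamma T},
$$
where the last inequality uses $s\ge s_0$. By (12), $\tilde v_{t_n}$ is not trapped.

The last event in (16) thus requires an irregular passage that starts before $\sigma\wedge s$. There are three cases, and we use Lemma 1(iii) in each.

- *The first passage, with $\xi=\zeta+1$.* Conditioning at time $\zeta$ bounds the probability by $Cp\,\mathbb P(\zeta<\sigma\wedge s)\le Cp\,m(s)$.
- *The first passage, with $\xi=\zeta'+h$.* Conditioning at time $\zeta'$ and using (8) gives the bound $C\bar\varepsilon h^{-D/2}p\le bp$.
- *A passage $i\ge2$.* Conditioning at time $t_{i-2}$ gives the bound $Cp\,\mathbb P(t_{i-2}<\sigma\wedge s)$. These times follow $\zeta$ and are at least $1$ apart, so the sum over $i$ is at most $Cp\,m(s)$.

This proves (15).

*Step 7: Summing over scales.* Put
$$
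y(s)=m(s)+4Ks\,r(s)+b.
$$
By (5), $m(Ks)\le m(s)+2Ks\,r(s)\le y(s)$. Since $r$ is nonincreasing, at every scale
$$
y(Ks)\le2K\,y(s). \tag{17}
$$

Suppose that $s$ is separated and $y(s)\le m_*$. Then (11) holds. Multiply (15) by $4K^2s$, insert (14), and add the bound on $m(Ks)$. For large $C_0$ we have $se^{-cs}\le b/s$ whenever $s\ge s_0$. This yields
$$
y(Ks)\le\Big(1+C\frac{T}{S_j}+\frac Cs\Big)\,y(s). \tag{18}
$$

Now take $s=K^is_0$. For each $j$, the ratios $T/S_j$ at separated scales form part of a geometric sequence bounded by $1/M$. Their sum over all scales and all $j$ is at most $2d/M$. The sum of the terms $1/s$ is also bounded. At the other scales, whose number is bounded by (10), we use (17).

The product of all the factors is therefore at most a constant $C_*$, independent of $b$ and $\tilde G$. By (9), $C_*y(s_0)\le m_*$ for small $b$. Induction gives $y(K^is_0)\le C_*y(s_0)\le Cb^\beta$ for every $i$, and justifies (11) at each stage. Thus $m(t)\le Cb^\beta$ for all $t$, and (6) finishes the proof. ∎

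### A.5 Stability of the spectrum

*Proof of Theorem 1.* Fix $G$, $k$ and $\eta>0$. Lemma 4(b) with $V_0=\mathbb R^d$, applied to a basis, gives $\tilde\lambda\le\lambda+\eta$ for small $\varepsilon$.

Next fix a small $b$ and a unit vector $v\in V^\perp$. For small $\varepsilon$, Lemma 4(c) and Proposition 1 give
$$
\tilde\lambda\ge\liminf_t t^{-1}\mathbb E_x\log|\tilde\Phi_tv|\ge\lambda-\eta-Cb^\beta.
$$
Since $\eta$ and $b$ are arbitrary, every $\Lambda_k$ is continuous on $\mathcal G$ for the supremum norm. The class is compact by the Arzelà–Ascoli theorem, so the continuity is uniform. Inequality (3), whose constant is uniform over $\mathcal G$, completes the proof. ∎

*Proof of Theorem 2.* Suppose that $k<D$. The second exponent of $\Phi$ is $\lambda-6\eta$, where $6\eta=\lambda_k-\lambda_{k+1}>0$. Note that $\eta\le L/3$. If $k=D$, take $\eta=L/3$; there is then only one direction, and the angle estimate below is unnecessary. Define
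$$
\psi_n(x,v)=\mathbb E_x\log\frac{|\Phi_{n+1}v|}{|\Phi_nv|}.
$$
Fix $x_0\in B$ and a unit vector $v_0\in V^\perp$, and let $\psi_n^*=\psi_n(x_0,v_0)$.

*Step 1: Loss of memory in the true system.* We use projective contraction, as in Le Page (1989), to show that
$$
|\psi_n(x,v)-\psi_n^*|\le C(1+|x|^2)e^{-cn}\qquad\text{if }\varphi(v)\ge e^{-\eta n/2}. \tag{19}
$$
Let $u=\eta n/(8L)$. Maximally couple the positions at time $u$ of the processes started at $x$ and $x_0$, and use the same noise afterwards. Except with probability $C(1+|x|^2)e^{-cn}$, they then agree and visit $B$ by time $2u$.

At that visit, the time remaining until $n$ is $t\ge3n/4$. By (4), both directions have $\varphi\ge e^{-3\eta n/4}\ge e^{-\eta t}$. Apply Lemma 4(a) to both directions, and Lemma 4(b) to $\wedge^2\Phi$. Except with probability $Ce^{-cn}$, the sine of their angle at time $n$ is at most
$$
Ce^{(2\lambda-5\eta)t}\big/e^{2(\lambda-2\eta)t}=Ce^{-\eta t}.
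$$
The logarithmic growth over the next unit of time is bounded and Lipschitz in the direction. This proves (19).

*Step 2: Averaging along the learned system.* Take $n=c'\log(1/\varepsilon)$ and $b=e^{-\eta n/2}$, with $c'$ small enough for Lemma 2 and Proposition 1 to apply. Lemma 2 gives $|\tilde\psi_n-\psi_n|\le C\bar\varepsilon$ everywhere. By the Markov property, for unit $v$,
$$
\frac1t\int_0^t\mathbb E_{x_0}\tilde\psi_n(\tilde X_u,\tilde v_u)\,du=\frac1t\mathbb E_{x_0}\log|\tilde\Phi_tv|+O\Big(\frac{n+1}t\Big).
$$
If $\varphi(v)\ge a$, then (19) and Proposition 1 show that the left-hand side is within $C(e^{-cn}+\bar\varepsilon+b^\beta)\le C\varepsilon^c$ of $\psi^*_n$.

Average $v$ uniformly over the unit vectors with $\varphi(v)\ge a$. This set has positive measure, so the average of $\log|gv|$ is within a constant of $\log\|g\|$ for every invertible matrix $g$. Letting $t\to\infty$ gives $|\tilde\lambda-\psi_n^*|\le C\varepsilon^c$.

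The same bound holds for $\tilde G=G$, with the same $\varepsilon$ and $n$. Hence $|\tilde\lambda-\lambda|\le C\varepsilon^c$ for small $\varepsilon$, and thus for all $\varepsilon$ because the exponents are bounded. Inequality (3) concludes. ∎

### A.6 Finite-sample recovery

*Proof of Theorem 3.* We use the standard likelihood argument on a finite net. Let $\eta=T^{-1/(D+2)}$. Take an $\eta$-net of $\mathcal G$ in supremum norm, with at most $\exp(C\eta^{-D})=\exp(C\eta^2T)$ elements. Let $\hat G_T$ maximize over this net the least-squares criterion
$$
\ell(G')=\int_0^T\langle\Sigma^{-1}G'(X_t),\Sigma^{-1}dX_t\rangle-\frac12\int_0^T|\Sigma^{-1}G'(X_t)|^2dt.
$$
Under $G$, we have $\ell(G')-\ell(G)=Z_T-\frac12\langle Z\rangle_T$, where $Z$ is a martingale with
$$
\langle Z\rangle_T=\int_0^T|\Sigma^{-1}(G'-G)(X_t)|^2dt.
$$
For the net point nearest to $G$, Chebyshev's inequality shows that this difference is at least $-C\eta^2T$, except with probability $1/(\eta^2T)$.

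For any $G'\in\mathcal G$, write $\Delta=\|G'-G\|_{L^2(B)}$. Each passage adds a bounded amount to $\langle Z\rangle$, with conditional mean at least $c\Delta^2$ by Lemma 1(i). The Cauchy–Schwarz inequality therefore gives
$$
\mathbb E\,e^{(\ell(G')-\ell(G))/4}\le\big(\mathbb E\,e^{-\langle Z\rangle_T/8}\big)^{1/2}\le Ce^{-c\Delta^2T}.
$$
A union bound shows that $\|\hat G_T-G\|_{L^2(B)}\le C\eta$ with probability tending to one, uniformly in $G$. The invariant densities and the exponents are uniformly bounded, so Theorems 1 and 2 give the two claims. ∎

### A.7 Failure for delayed systems

*Proof of Theorem 4.* *Step 1: Collapse of the linearization.* The linearization of (2) is
$$
\dot v(t)=-\kappa v(t)+Df(X_t)v(t)-e^{-\kappa\tau}Df(X_{t-\tau})v(t-\tau).
$$
Following the conservation law of Cooke and Yorke (1973), put
$$
w(t)=v(t)-\int_{t-\tau}^te^{-\kappa(t-u)}Df(X_u)v(u)\,du.
$$
Differentiation gives $\dot w=-\kappa w$.

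Let $\mathcal O$ be an open set on which $f$ is constant. By Girsanov's theorem, $X$ stays in $\mathcal O$ throughout $[t-2\tau,t]$ with positive probability. By ergodicity, this happens almost surely at arbitrarily large times $t$. At each such time,
$$
v(u)=w(u)=e^{-\kappa u}w(0)\qquad\text{for all }u\in[t-\tau,t].
$$
The map from the initial history to $w(0)$ is bounded and onto $\mathbb R^D$. At these times, the solution operator therefore has rank $D$, and its nonzero singular values are comparable to $e^{-\kappa t}$. The limits defining the exponents exist by Kingman's theorem, so they have the stated values.

*Step 2: The two consequences.* In (i), $f$ is bounded and vanishes outside $B$. In (ii), the drift $G_\eta$ satisfies
$$
x_0\,G_\eta(x_0,x_1)\le-(1-e^{-3})x_0^2+e^{-3}x_1^2.
$$
In both cases the delay-adapted dissipativity condition of Boussard et al. (2026) holds. Their Theorem 3 then provides a unique invariant law for the segment process, and hence an ergodic stationary solution. Step 1 proves (i), and it gives $\lambda_1=-3$ in (ii) for $\eta>0$.

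For $\eta=0$, the function $e^{(z-3)t}$ solves the linearized equation whenever $z=2(1-e^{-z})$. This equation has a root in $(1,2)$, so $\lambda_1>-2$.

Finally, $\|G_\eta-G_0\|_\infty\le3\eta$. By Girsanov's theorem and Pinsker's inequality, the laws of the observations on $[0,T]$ converge in total variation as $\eta\to0$. For any estimator $\hat\lambda$, the triangle inequality gives
$$
\mathbb E_0|\hat\lambda-\lambda_1(G_0)|+\mathbb E_\eta|\hat\lambda-\lambda_1(G_\eta)|\ge1-\|\mathbb P_0-\mathbb P_\eta\|_{\rm TV}.
$$
The right-hand side tends to $1$, so the worst-case error is at least $1/2$. ∎
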